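# A Short Regret Proof for Reinforcement Learning with Multinomial Logit Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit episodic MDPs whose transitions follow a multinomial logit (MNL) model. Li, Zhang, Zhao and Zhou (2024) proved that an algorithm with constant cost per episode has regret $\widetilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$. Here $d$ is the dimension, $H$ the horizon, $K$ the number of episodes, and $\kappa$ a non-linearity parameter. The hardest step is the confidence set for the online estimator. Their proof, like its later refinements, compares that estimator with an auxiliary Gaussian-mixture predictor. We show that no such predictor is needed: convexity of the log-loss turns the exponentiated estimation error into a supermartingale, up to an explicit compensator. This gives a short proof of the theorem for the original algorithm and parameters, citing only the inequalities of Ville and Azuma–Hoeffding. The proof also improves $\kappa^{-1}$ to $\kappa^{-1/2}$.

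## 1 Introduction

MNL mixture MDPs, introduced by Hwang and Oh (2023), model each transition by a softmax of linear scores. The first regret bound for them was $\widetilde O(\kappa^{-1}dH^2\sqrt K)$, where $\kappa^{-1}$ is at least the squared number of reachable states. Li et al. (2024, Theorem 2) moved $\kappa^{-1}$ to a lower-order term. Their algorithm, UCRL-MNL-OL, takes one online mirror descent (OMD) step per observation and keeps no past data.

The difficulty in its analysis is a dependence problem. The OMD inequality bounds the estimation error by the log-likelihood of each observation under the iterate computed *from that observation*. The resulting likelihood ratio is not a martingale. The established remedy inserts a predictor that averages the model over a Gaussian centred at the previous iterate. One then proves concentration for this predictor, and a separate *mixability-gap* lemma that compares it with the OMD iterate. Later work simplified the first step but kept the second (Table 1). This leads us to ask:

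> *Can the online estimator be analysed directly, with no auxiliary predictor?*

It can, and the rest of the regret proof shortens as well.

- **Parameter estimation.** We compute the conditional mean of the troublesome likelihood ratio. The true distribution cancels. One tangent-line inequality bounds what remains by $1+2\eta\tau$, where $\eta$ is the step size and $\tau$ is an elliptical-potential increment.

- **Regret analysis.** The exploration bonus is valid because $1-e^z\le -z$, and its size is controlled by the same $\tau$. One potential bound therefore serves both estimation and regret. It replaces the five-part potential lemma and the three-term splitting of the bonus in the original proof.

- **Strength of the result.** We obtain the full high-probability theorem, with explicit constants and with $\kappa^{-1/2}$ in place of $\kappa^{-1}$. A short supplement covers the likelihood-based algorithm of Li et al. (2024, Theorem 1). Their lower bound is a separate result that we do not revisit.

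**Table 1.** Proofs of confidence sets for the OMD estimator. Here $\lambda$ is the regularization parameter and $B$ bounds the norm of the unknown parameter.

| Reference | Auxiliary predictor | Concentration | Dependence handled by | Order of $\lambda$ required |
|---|---|---|---|---|
| Li et al. (2024), via Lee and Oh (2024) | smoothed Gaussian mixture | Bernstein-type | mixability-gap lemma | $\eta(B+d)$ |
| Lee and Oh (2025); Zhang et al. (2025) | Gaussian mixture | Ville | mixability-gap lemma | $\eta(B+d)$ |
| This paper (Lemma 2) | none | Ville | convexity | $\eta(B+1)$ |

**Organization.** Sections 2 and 3 give the background and the model. Section 4 contains the main theorem, whose complete proof is in Appendices A–C. Section 5 and Appendix D treat the likelihood-based algorithm and are not needed for the main theorem. Appendix E states the two cited inequalities.

**Notations.** We write $\|v\|_W^2=v^\top Wv$ and $z_+=\max\{z,0\}$, and $[z]_{[0,H]}$ is $z$ clipped to $[0,H]$. As in Li et al. (2024), $\widetilde O$ hides logarithmic factors and treats $B$ as a constant, and "constant cost" means cost independent of the episode index.

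## 2 Related Work

**RL with MNL Transitions.** Cho et al. (2024) obtained the rate of Li et al. (2024) concurrently. Park et al. (2024) studied the infinite-horizon problem and proved an episodic lower bound of $\Omega(dH^{3/2}\sqrt K)$. Boudart et al. (2026) gave a variance-aware bound for an algorithm with an exploration phase, importing the confidence set of Lee and Oh (2025).

**Online Confidence Sets.** Evaluating Hessians at the updated iterate goes back to Faury et al. (2022). The update studied here and its Gaussian-mixture analysis are due to Zhang and Sugiyama (2023), and were adapted to MNL bandits by Lee and Oh (2024). The closest and simplest analyses we know are those of Lee and Oh (2025) and, for generalized linear bandits, Zhang et al. (2025). We follow them in using Ville's inequality. Both keep the Gaussian mixture, as does the discounted extension of Lee and Oh (2026).

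Several of our deterministic steps are known, and we reprove them for completeness. Inequality (4) is the one-step form of the OMD bound in these papers. Lemma 5 is a curvature bound of the kind proved by Bach (2010) and Jézéquel et al. (2021). Lemmas 6 and 7 are the usual elliptical-potential argument (see Abbasi-Yadkori et al., 2011) and the usual optimism argument.

**Normalized Maximum Likelihood.** Our key quantity is the sum, over outcomes, of the probability that each outcome receives after the model is updated on it. For batch estimators, this is the normalizer of sequential normalized maximum likelihood (Roos and Rissanen, 2008; Kotłowski and Grünwald, 2011). Mourtada and Gaïffas (2022) control such a sum by stability to bound excess risk in logistic regression. Clerico et al. (2025) develop general conversions from log-loss regret to confidence sets. Our contribution is to observe that this sum, taken for a single OMD step, bounds the exponential drift of the estimation error. We have not seen that argument elsewhere.

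## 3 Problem Setup

**Episodic MDPs.** The MDP has state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, known rewards $r_h(s,a)\in[0,1]$, and unknown kernels $\mathbb P_h$. Let $V_h^\pi$ be the value function of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal value functions. We write $\mathbb P_hV(s,a)$ for the mean of $V$ under $\mathbb P_h(\cdot\mid s,a)$.

**Learning Protocol.** In episode $k$, the learner picks a policy $\pi_k$, starts from an arbitrary state $s_{k,1}$, and observes the trajectory $s_{k,1},a_{k,1},\dots,s_{k,H+1}$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}).$$

**Definition 1 (MNL mixture MDP).** Each triple $(h,s,a)$ has a known set $X=\mathcal S_{h,s,a}$ of at most $U$ reachable states. Each $x\in X$ has a known feature $\phi(x)=\phi(x\mid s,a)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. For $\theta\in\mathbb R^d$, set
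$$p_\theta(x)=\exp\big(\phi(x)^\top\theta-\psi(\theta)\big),\qquad \psi(\theta)=\log\sum_{y\in X}e^{\phi(y)^\top\theta}.$$
The transition law is $\mathbb P_h(\cdot\mid s,a)=p_{\theta_h^*}$ for an unknown $\theta_h^*\in\Theta=\{\theta:\|\theta\|_2\le B\}$.

We keep the convention of Li et al. (2024, Appendix B) that each $X$ contains a state $x_0$ with $\phi(x_0)=0$. It can always be arranged: replace $\phi$ by $(\phi-\phi(x_0))/2$ on each $X$, and double $\theta_h^*$ and $B$. This leaves the family $\{p_\theta:\theta\in\Theta\}$ unchanged.

**Assumption 1.** There is $\kappa\in(0,1)$ such that $p_\theta(x)p_\theta(y)\ge\kappa$ for all triples, all $x,y\in X$, and all $\theta\in\Theta$.

Let $\rho$ be the infimum of $p_\theta(x)$ over the same range. Taking $x=y$ gives $\rho^{-1}\le\kappa^{-1/2}\le\kappa^{-1}$.

**Local Quantities.** We suppress the triple when it is fixed. Let $\mathbb E_\theta$ denote expectation under $p_\theta$. For a matrix $W\succ0$, define
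$$\mu(\theta)=\mathbb E_\theta\phi,\qquad \Sigma(\theta)=\mathrm{Cov}_\theta(\phi),\qquad \tau(\theta,W)=\mathrm{tr}\big(W^{-1}\Sigma(\theta)\big)=\mathbb E_\theta\|\phi-\mu(\theta)\|_{W^{-1}}^2 .$$
The loss $\ell_x(\theta)=-\log p_\theta(x)$ is convex, with gradient $\mu(\theta)-\phi(x)$ and Hessian $\Sigma(\theta)$.

## 4 The Computationally Efficient Algorithm

This section analyses UCRL-MNL-OL. We allow any parameters satisfying
$$\eta\ge1+\min\{2B,\ B+\tfrac12\log U\},\qquad \lambda\ge(4B+6)\eta. \tag{1}$$
These include the original choice $\eta=\frac12\log(1+U)+B+1$ and $\lambda=84\sqrt2\,\eta(B+d)$.

### 4.1 Online Parameter Estimation

For each stage, the estimator keeps a pair $(\theta,W)$. On seeing the next state $x$, it moves to
$$\theta^x=\operatorname*{arg\,min}_{\vartheta\in\Theta}\Big\{\langle\nabla\ell_x(\theta),\vartheta\rangle+\frac1{2\eta}\|\vartheta-\theta\|^2_{W+\eta\Sigma(\theta)}\Big\},\qquad W^x=W+\Sigma(\theta^x). \tag{2}$$
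The following lemma about one update is the core of the paper.

**Lemma 1.** *Assume (1). Let $\theta,\theta^*\in\Theta$ and $W\succeq\lambda I$. Then $\Sigma(\theta^x)\succeq\frac12\Sigma(\theta)$ for every $x\in X$, and*
$$\sum_{x\in X}p_{\theta^*}(x)\exp\left(\frac{\|\theta^x-\theta^*\|_{W^x}^2-\|\theta-\theta^*\|_W^2}{2\eta}\right)\ \le\ \sum_{x\in X}p_{\theta^x}(x)\ \le\ 1+2\eta\,\tau(\theta,W). \tag{3}$$

**Comparison to prior work.** Earlier proofs, like ours, rest on an inequality of the form
$$\|\theta^x-\theta^*\|_{W^x}^2-\|\theta-\theta^*\|_W^2\le2\eta\log\frac{p_{\theta^x}(x)}{p_{\theta^*}(x)}. \tag{4}$$
Because $x\mapsto p_{\theta^x}(x)$ is not a probability distribution, they compare it with one built from a Gaussian mixture. We only bound its total mass. This mass does not involve $\theta^*$. The squared gradient is therefore averaged under the learner's own model, where its mean is exactly $\tau(\theta,W)$.

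Let $(\theta_{k,h},W_{k,h})$ be the pair held for stage $h$ at the start of episode $k$, beginning with $(0,\lambda I)$. Ville's inequality turns Lemma 1 into a confidence set.

**Lemma 2.** *Assume (1) and let $\delta\in(0,1)$. With probability at least $1-\delta/2$, for all $k\ge1$ and $h\le H$,*
$$\|\theta_{k,h}-\theta_h^*\|_{W_{k,h}}\le\gamma_k:=\sqrt{\lambda B^2+2\eta\log(2H/\delta)+12\eta^2d\log k}.$$

**Remark 1.** Condition (1) does not involve $d$. For $B\ge1$, the choice $\eta=1+2B$ and $\lambda=(4B+6)\eta$ gives $\gamma_k=O\big(B\sqrt{d\log k}+\sqrt{B\log(2H/\delta)}+B^2\big)$. This removes the term $B^{3/2}\sqrt d$ from the radius that Lee and Oh (2025) obtain for updates over the whole ball.

### 4.2 Optimistic Value Function Construction

At a given triple, the bonus of Li et al. (2024) is
$$b(\theta,W,\beta)=H\beta\,\mathbb E_\theta\|\phi-\mu(\theta)\|_{W^{-1}}+\tfrac52H\beta^2\max_{x\in X}\|\phi(x)\|_{W^{-1}}^2 .$$

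**Lemma 3.** *Let $\theta,\theta'\in\Theta$ and $W\succ0$ satisfy $\|\theta-\theta'\|_W\le\beta$, and write $\tau=\tau(\theta,W)$. For every $V:X\to[0,H]$,*
$$|\mathbb E_\theta V-\mathbb E_{\theta'}V|\ \le\ b(\theta,W,\beta)\ \le\ H\beta\sqrt\tau+10H\beta^2\tau/\rho .$$

Given radii $\beta_k$, the value functions are computed backwards from $V_{k,H+1}=0$ by
$$Q_{k,h}(s,a)=\Big[r_h(s,a)+\mathbb E_{\theta_{k,h}}V_{k,h+1}+b(\theta_{k,h},W_{k,h},\beta_k)\Big]_{[0,H]},\qquad V_{k,h}(s)=\max_aQ_{k,h}(s,a). \tag{5}$$
The expectation and the bonus are taken at the triple $(h,s,a)$.

### 4.3 Regret Guarantee

> **Algorithm 1: UCRL-MNL-OL (Li et al., 2024).**
> Set $(\theta_{1,h},W_{1,h})=(0,\lambda I)$ for all $h$. In episode $k=1,\dots,K$:
> 1. Compute $Q_{k,H},\dots,Q_{k,1}$ by (5).
> 2. For $h=1,\dots,H$, play $a_{k,h}\in\arg\max_aQ_{k,h}(s_{k,h},a)$ and observe $x=s_{k,h+1}$. Apply (2) at the triple $(h,s_{k,h},a_{k,h})$ to obtain $(\theta_{k+1,h},W_{k+1,h})$.

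Only $H$ vectors and $H$ matrices pass from one episode to the next, so storage and time per episode do not grow with $k$.

**Theorem 1 (main theorem).** *Let $\delta\in(0,1)$. Run Algorithm 1 with parameters satisfying (1) and any deterministic nondecreasing radii $\beta_k\ge\gamma_k$. Put $\Lambda=3d\log(1+K)$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le2H^2\beta_K\sqrt{K\Lambda}+\frac{20H^2\beta_K^2\Lambda}{\rho}+H\sqrt{2KH\log(2/\delta)}. \tag{6}$$
*In particular, take the original $\eta$ and $\lambda$, and radii of the original order $\beta_k=C\sqrt d\,\log(1+U)\log(2kH/\delta)$, where $C$ is a large enough constant depending only on $B$. Then, with the same probability,*
$$\mathrm{Reg}(K)\le\widetilde O\big(dH^2\sqrt K+\kappa^{-1/2}d^2H^2\big).$$

**Remark 2.** Since $\kappa^{-1/2}\le\kappa^{-1}$, this contains Theorem 2 of Li et al. (2024).

## 5 The Statistically Efficient Algorithm

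The same lemmas apply to UCRL-MNL-LL, the likelihood-based algorithm of Li et al. (2024). Let $\ell_{i,h}$ be the loss of the transition observed at stage $h$ of episode $i$. Set $\lambda_k=d\log(kH/\delta)$ and $\widehat\beta_k=(B+3)\sqrt{\lambda_k}$, and define
$$\mathcal L_{k,h}(\theta)=\sum_{i<k}\ell_{i,h}(\theta)+\frac{\lambda_k}2\|\theta\|_2^2,\qquad \mathcal C_{k,h}=\Big\{\theta\in\Theta:\|\nabla\mathcal L_{k,h}(\theta)\|_{[\nabla^2\mathcal L_{k,h}(\theta)]^{-1}}\le\widehat\beta_k\Big\}.$$
This is their confidence set, because the gradient vanishes at the unconstrained minimizer. After the first episode, the algorithm acts greedily with respect to
$$Q_{k,h}(s,a)=\Big[r_h(s,a)+\max_{\theta\in\mathcal C_{k,h}}\mathbb E_\theta V_{k,h+1}\Big]_{[0,H]},\qquad V_{k,h}(s)=\max_aQ_{k,h}(s,a).$$
For definiteness, a maximum over an empty set is $0$.

**Lemma 4.** *With probability at least $1-\delta/2$, the following hold for all $k\ge4$ and $h\le H$. First, $\theta_h^*\in\mathcal C_{k,h}$. Second, every $\theta\in\mathcal C_{k,h}$ satisfies $\|\theta-\theta_h^*\|_{\nabla^2\mathcal L_{k,h}(\theta_h^*)}\le(4+8B)\widehat\beta_k$.*

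**Theorem 2.** *With probability at least $1-\delta$, the regret of UCRL-MNL-LL is at most $3H$ plus the right side of (6) with $\beta_K=(4+8B)\widehat\beta_K$. It is therefore $\widetilde O(dH^2\sqrt K+\kappa^{-1/2}d^2H^2)$.*

## 6 Conclusion and Future Work

The regret bound for UCRL-MNL-OL follows from one supermartingale and one potential bound. The dependence of the updated iterate on the latest observation costs a factor of $1+2\eta\tau$ per step, and the same $\tau$ controls the bonus.

Lemma 1 uses no MDP structure, so it also applies to this estimator in MNL bandits. Its proof does use bounded gradients, and extending it to unbounded outcomes is a natural next step. Another question is whether an equally short argument attains the $H^{3/2}$ dependence of the lower bound.

## Appendix A. Properties of the Multinomial Logit Function

Since $\|\phi\|_2\le1$, we have $\operatorname{tr}\Sigma(\theta)\le1$ and $\|\nabla\ell_x(\theta)\|_2\le2$. In particular, $\theta\mapsto\log p_\theta(x)$ is $2$-Lipschitz.

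The first two derivatives of $\psi$ are $\mu$ and $\Sigma$. The third is
$$D^3\psi(\theta)[u,u,v]=\mathbb E_\theta\big[\langle\phi-\mu(\theta),u\rangle^2\langle\phi-\mu(\theta),v\rangle\big],$$
which is at most $2\|u\|_2^2\|v\|_2$ in absolute value. Taylor's theorem gives
$$\big|\langle\nabla\ell_x(\theta+u)-\nabla\ell_x(\theta)-\Sigma(\theta)u,\ v\rangle\big|\le\|u\|_2^2\|v\|_2. \tag{7}$$

Write $\mathrm{KL}(\theta,\theta')=\mathbb E_\theta\log(p_\theta/p_{\theta'})=\psi(\theta')-\psi(\theta)-\langle\mu(\theta),\theta'-\theta\rangle$. By the definition of $p_\theta$,
$$\log\frac{p_{\theta'}(x)}{p_\theta(x)}=\langle\phi(x)-\mu(\theta),\theta'-\theta\rangle-\mathrm{KL}(\theta,\theta'). \tag{8}$$

**Lemma 5.** *Let $L=\min\{4B,\,2B+\log U\}$. For all $\theta,\theta'\in\Theta$,*
$$\|\theta-\theta'\|_{\Sigma(\theta)}^2\le(2+L)\,\mathrm{KL}(\theta,\theta').$$

*Proof.* Let $Z=\log(p_{\theta'}/p_\theta)$. The Lipschitz bound gives $Z\ge-4B$. Also $Z\ge\log p_{\theta'}\ge-2B-\log U$. Hence $Z\ge-L$.

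For $z\ge-L$ we have $z^2\le(2+L)(e^z-1-z)$. This is clear for $z\ge0$. For $z=-t$ with $0\le t\le L$, it holds because $(2+t)(e^{-t}-1+t)-t^2$ vanishes at $0$ and has derivative $1-(1+t)e^{-t}\ge0$.

Using (8) and $\mathbb E_\theta e^Z=1$, we obtain
$$\|\theta-\theta'\|^2_{\Sigma(\theta)}=\mathrm{Var}_\theta Z\le\mathbb E_\theta Z^2\le(2+L)\,\mathbb E_\theta[e^Z-1-Z]=(2+L)\,\mathrm{KL}(\theta,\theta').\qquad\blacksquare$$

## Appendix B. Useful Lemmas for the Regret Analysis

**Lemma 6 (potential).** *Let $W_1\succeq I$ and $W_{i+1}=W_i+G_i$. Suppose $G_i\succeq\frac12\Sigma_i\succeq0$, and that $G_i$ and $\Sigma_i$ have trace at most $1$. Then $\tau_i=\operatorname{tr}(W_i^{-1}\Sigma_i)$ satisfies $\sum_{i\le k}\tau_i\le3d\log(1+k)$.*

*Proof.* We have $\tau_i\in[0,1]$, and $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. Therefore
$$\frac{\det W_{i+1}}{\det W_i}\ge1+\operatorname{tr}(W_i^{-1}G_i)\ge1+\frac{\tau_i}2\ge e^{\tau_i/3}.$$
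Multiply over $i\le k$ and use $W_{k+1}\preceq W_1+kI\preceq(1+k)W_1$. $\blacksquare$

**Lemma 7 (optimism).** *Suppose that in each episode $k\ge k_0$ the learner is greedy with respect to functions that are fixed before the episode and have the form*
$$Q_{k,h}=[r_h+\mathbb P_hV_{k,h+1}+\varepsilon_{k,h}]_{[0,H]},\qquad V_{k,h}=\max_aQ_{k,h}(\cdot,a),\qquad V_{k,H+1}=0.$$
*Outside an event of probability at most $\delta/2$, if all the functions $\varepsilon_{k,h}$ are nonnegative, then*
$$\mathrm{Reg}(K)\le(k_0-1)H+\sum_{k=k_0}^K\sum_{h=1}^H\varepsilon_{k,h}(s_{k,h},a_{k,h})+H\sqrt{2KH\log(2/\delta)}.$$

*Proof.* Each episode before $k_0$ costs at most $H$. For $k\ge k_0$, let $D_{k,h}=V_{k,h}-V_h^{\pi_k}$, which takes values in $[-H,H]$. Define
$$\zeta_{k,h}=\mathbb P_hD_{k,h+1}(s_{k,h},a_{k,h})-D_{k,h+1}(s_{k,h+1}).$$
In time order these are martingale differences, each lying in a predictable interval of length $2H$. By Lemma 9, their sum is at most $H\sqrt{2KH\log(2/\delta)}$ with probability at least $1-\delta/2$.

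Now suppose all $\varepsilon_{k,h}\ge0$. If $V_{k,h+1}\ge V_{h+1}^*$, then $Q_{k,h}\ge[Q_h^*]_{[0,H]}=Q_h^*$. By backward induction $V_{k,1}\ge V_1^*$, so episode $k$ costs at most $D_{k,1}(s_{k,1})$.

The quantity being clipped is nonnegative, so clipping cannot increase it. Subtracting the Bellman equation of $\pi_k$ gives
$$D_{k,h}(s_{k,h})\le\varepsilon_{k,h}(s_{k,h},a_{k,h})+\zeta_{k,h}+D_{k,h+1}(s_{k,h+1}).$$
Sum over $h$ and $k$. $\blacksquare$

## Appendix C. Omitted Proofs for Section 4

### C.1 Proof of Lemma 1

Fix $x$, and write $g=\nabla\ell_x(\theta)=\mu(\theta)-\phi(x)$ and $\Delta=\theta^x-\theta$. The first-order optimality condition for (2) is
$$\big\langle W\Delta+\eta(g+\Sigma(\theta)\Delta),\ \theta^x-\vartheta\big\rangle\le0\qquad\text{for all }\vartheta\in\Theta. \tag{9}$$
We use it at two points.

**Taking $\vartheta=\theta$.** This gives $\|\Delta\|_W^2\le-\eta\langle g,\Delta\rangle$. By Cauchy–Schwarz and (1),
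$$\|\Delta\|_W\le\eta\|g\|_{W^{-1}},\qquad\text{and hence}\qquad\|\Delta\|_2\le2\eta/\lambda\le1/3.$$
The Lipschitz bound yields $p_{\theta^x}\ge e^{-2/3}p_\theta\ge\frac12p_\theta$ on all of $X$. Since $v^\top\Sigma(\theta)v=\min_c\mathbb E_\theta(v^\top\phi-c)^2$, it follows that $\Sigma(\theta^x)\succeq\frac12\Sigma(\theta)$.

By convexity of $\ell_x$,
$$p_{\theta^x}(x)\le p_\theta(x)\,e^{-\langle g,\Delta\rangle}\le p_\theta(x)\,e^{\eta\|g\|_{W^{-1}}^2}\le p_\theta(x)\Big(1+2\eta\|\phi(x)-\mu(\theta)\|_{W^{-1}}^2\Big).$$
The last step uses $\eta\|g\|^2_{W^{-1}}\le4\eta/\lambda\le1$ and $e^z\le1+2z$ on $[0,1]$. Summing over $x$ proves the second inequality in (3).

**Taking $\vartheta=\theta^*$.** Let $v=\theta^x-\theta^*$, so that $\|v\|_2\le2B$ and
$$2\langle W\Delta,v\rangle=\|v\|_W^2-\|\theta-\theta^*\|_W^2+\|\Delta\|_W^2.$$
Applying (9), then (7), then $\lambda\ge4\eta B$ together with (8), we get
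$$\begin{aligned}
\|v\|_W^2-\|\theta-\theta^*\|_W^2
&\le-2\eta\langle g+\Sigma(\theta)\Delta,v\rangle-\|\Delta\|_W^2\\
&\le-2\eta\langle\nabla\ell_x(\theta^x),v\rangle+(4\eta B-\lambda)\|\Delta\|_2^2\\
&\le2\eta\log\frac{p_{\theta^x}(x)}{p_{\theta^*}(x)}-2\eta\,\mathrm{KL}(\theta^x,\theta^*).
\end{aligned}$$
By (1) we have $2\eta\ge2+L$, so Lemma 5 gives $\|v\|_{\Sigma(\theta^x)}^2\le2\eta\,\mathrm{KL}(\theta^x,\theta^*)$. Adding the two bounds proves (4).

Divide (4) by $2\eta$, exponentiate, multiply by $p_{\theta^*}(x)$, and sum over $x$. This proves the first inequality in (3). $\blacksquare$

### C.2 Proof of Lemma 2

Fix $h$. Let $\tau_{k,h}=\tau(\theta_{k,h},W_{k,h})$, evaluated at the visited triple $(h,s_{k,h},a_{k,h})$. By the first claim of Lemma 1, Lemma 6 applies with $\Sigma_k=\Sigma(\theta_{k,h})$ and $G_k=\Sigma(\theta_{k+1,h})$, both at that triple. Thus, on every trajectory,
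$$\sum_{i\le k}\tau_{i,h}\le3d\log(1+k). \tag{10}$$

Let $\mathcal F_k$ be the history up to and including $(s_{k,h},a_{k,h})$. It determines $\theta_{k,h}$, $W_{k,h}$ and $\tau_{k,h}$. Given $\mathcal F_k$, the next state has law $p_{\theta_h^*}$. By (3) and $1+z\le e^z$, the process
$$M_k=\exp\Big(\frac1{2\eta}\|\theta_{k,h}-\theta_h^*\|_{W_{k,h}}^2-2\eta\sum_{i<k}\tau_{i,h}\Big)$$
is a nonnegative supermartingale, and $M_1\le e^{\lambda B^2/(2\eta)}$.

By Lemma 8, with probability at least $1-\delta/(2H)$, we have $M_k\le(2H/\delta)\,e^{\lambda B^2/(2\eta)}$ for all $k$. Take logarithms, apply (10), and take a union bound over $h$. $\blacksquare$

### C.3 Proof of Lemma 3

Let $v=\theta'-\theta$, $u(x)=\langle\phi(x)-\mu(\theta),v\rangle$ and $c=\mathrm{KL}(\theta,\theta')$. By Taylor's theorem for $\psi$, we have $c=\frac12v^\top\Sigma(\bar\theta)v$ for some $\bar\theta$. Hence $0\le c\le\frac12\max_x\langle\phi(x),v\rangle^2$.

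By (8) and $1-e^z\le-z$,
$$\frac{|\mathbb E_\theta V-\mathbb E_{\theta'}V|}H\le\sum_x\big(p_\theta(x)-p_{\theta'}(x)\big)_+=\mathbb E_\theta\big(1-e^{u-c}\big)_+\le\mathbb E_\theta|u|+c.$$
Cauchy–Schwarz and $\|v\|_W\le\beta$ now give the first inequality.

For the second, Jensen's inequality gives $\mathbb E_\theta\|\phi-\mu(\theta)\|_{W^{-1}}\le\sqrt\tau$. Every outcome has probability at least $\rho$, so $\|\phi(x)-\mu(\theta)\|_{W^{-1}}^2\le\tau/\rho$ for all $x$. The triangle inequality then gives $\|\phi(x)\|^2_{W^{-1}}=\|\phi(x)-\phi(x_0)\|^2_{W^{-1}}\le4\tau/\rho$. $\blacksquare$

### C.4 Proof of Theorem 1

The functions (5) have the form required by Lemma 7, with $k_0=1$ and
$$\varepsilon_{k,h}=\mathbb E_{\theta_{k,h}}V_{k,h+1}-\mathbb E_{\theta_h^*}V_{k,h+1}+b(\theta_{k,h},W_{k,h},\beta_k).$$
On the event of Lemma 2, Lemma 3 gives $0\le\varepsilon_{k,h}\le2b(\theta_{k,h},W_{k,h},\beta_k)$ at every state–action pair. For each $h$, Lemma 3, Cauchy–Schwarz and (10) give
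$$\sum_{k=1}^K\varepsilon_{k,h}(s_{k,h},a_{k,h})\le\sum_{k=1}^K\Big(2H\beta_K\sqrt{\tau_{k,h}}+\frac{20H\beta_K^2\tau_{k,h}}\rho\Big)\le2H\beta_K\sqrt{K\Lambda}+\frac{20H\beta_K^2\Lambda}\rho .$$
Summing over $h$ and applying Lemma 7 proves (6). The two failure probabilities total at most $\delta$.

For the original parameters, $\eta=O(\log(1+U))$ and $\lambda=O(d\log(1+U))$, with constants depending only on $B$. Hence $\gamma_k=O\big(\log(1+U)\sqrt{d\log(2kH/\delta)}\big)$, and the stated radii dominate $\gamma_k$ once $C$ is large enough. Substituting $\beta_K=\widetilde O(\sqrt d)$, $\Lambda=\widetilde O(d)$ and $\rho^{-1}\le\kappa^{-1/2}$ into (6) gives the last claim. $\blacksquare$

## Appendix D. Omitted Proofs for Section 5

### D.1 Proof of Lemma 4

Fix $h$ and drop it from the notation. A subscript $i$ refers to the triple visited at this stage in episode $i$, and $x_i$ is the observed next state. Put
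$$S_k=\sum_{i<k}\big(\phi_i(x_i)-\mu_i(\theta^*)\big),\qquad J_k(\theta)=\nabla^2\mathcal L_k(\theta)=\lambda_kI+\sum_{i<k}\Sigma_i(\theta).$$

**Coverage.** We use the method of mixtures, as Faury et al. (2020) do for logistic bandits, with a Gaussian integral estimate in the style of Kakade and Ng (2005). Let
$$f_k(\xi)=\sum_{i<k}\big(\ell_i(\theta^*)-\ell_i(\theta^*+\xi)\big),\qquad N_k=\mathbb E_{\xi\sim\mathcal N(0,I)}\,e^{f_k(\xi)}.$$
Each $e^{f_k(\xi)}$ is a likelihood ratio, so $N_k$ is a nonnegative martingale with $N_1=1$. By Lemma 8, with probability at least $1-\delta/(2H)$, we have $N_k\le2H/\delta$ for all $k$. We work on this event and fix $k\ge4$, so that $\lambda_k\ge1$.

The function $F(\xi)=f_k(\xi)-\frac12\|\xi\|_2^2$ satisfies $-kI\preceq\nabla^2F\preceq-I$. Expanding it at its maximizer and integrating gives $N_k\ge k^{-d/2}e^{\max F}$. Since $\log2\le\frac d2\log k$, every $\xi$ with $\|\xi\|_2\le1$ satisfies
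$$f_k(\xi)\le\tfrac12+\tfrac d2\log k+\log(2H/\delta)\le\tfrac12+\lambda_k\le\tfrac32\lambda_k .$$

For such $\xi$, the centred variable $u_i=\langle\phi_i-\mu_i(\theta^*),\xi\rangle$ lies in $[-2,2]$, where $e^u\le1+u+\frac32u^2$. By (8),
$$\mathrm{KL}_i(\theta^*,\theta^*+\xi)=\log\mathbb E_{\theta^*}e^{u_i}\le\tfrac32\|\xi\|^2_{\Sigma_i(\theta^*)}.$$
Using (8) again,
$$\langle S_k,\xi\rangle=f_k(\xi)+\sum_{i<k}\mathrm{KL}_i(\theta^*,\theta^*+\xi)\le\tfrac32\lambda_k+\tfrac32\|\xi\|^2_{J_k(\theta^*)}.$$
The ellipsoid $\|\xi\|^2_{J_k(\theta^*)}\le\lambda_k$ lies in the unit ball. Maximizing over it gives $\|S_k\|_{J_k(\theta^*)^{-1}}\le3\sqrt{\lambda_k}$. Finally, $\nabla\mathcal L_k(\theta^*)=\lambda_k\theta^*-S_k$ and $\|\lambda_k\theta^*\|_{J_k(\theta^*)^{-1}}\le B\sqrt{\lambda_k}$. Hence $\theta^*\in\mathcal C_k$.

**Width.** Let $\theta\in\mathcal C_k$ and $v=\theta-\theta^*$. Put $m=\|v\|_{J_k(\theta)}$ and $m_*=\|v\|_{J_k(\theta^*)}$. Both points lie in $\mathcal C_k$, so Cauchy–Schwarz and Lemma 5 give
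$$\begin{aligned}
\widehat\beta_k(m+m_*)&\ge\langle\nabla\mathcal L_k(\theta)-\nabla\mathcal L_k(\theta^*),v\rangle\\
&=\lambda_k\|v\|_2^2+\sum_{i<k}\big(\mathrm{KL}_i(\theta,\theta^*)+\mathrm{KL}_i(\theta^*,\theta)\big)\ \ge\ \frac{m^2+m_*^2}{2+4B}\ \ge\ \frac{(m+m_*)^2}{4+8B}.
\end{aligned}$$
Thus $m_*\le(4+8B)\widehat\beta_k$. A union bound over $h$ completes the proof. $\blacksquare$

### D.2 Proof of Theorem 2

Apply Lemma 7 with $k_0=4$ and
$$\varepsilon_{k,h}=\max_{\theta\in\mathcal C_{k,h}}\mathbb E_\theta V_{k,h+1}-\mathbb E_{\theta_h^*}V_{k,h+1}.$$
Let $W_{k,h}^*=I+\sum_{i<k}\nabla^2\ell_{i,h}(\theta_h^*)$. For $k\ge4$ we have $W_{k,h}^*\preceq\nabla^2\mathcal L_{k,h}(\theta_h^*)$. On the event of Lemma 4, Lemma 3 centred at $\theta_h^*$ therefore gives
$$0\le\varepsilon_{k,h}\le b\big(\theta_h^*,W_{k,h}^*,(4+8B)\widehat\beta_K\big).$$
By Lemma 6 with $G_i=\Sigma_i=\nabla^2\ell_{i,h}(\theta_h^*)$, the values $\tau(\theta_h^*,W^*_{k,h})$ at the visited triples sum over $k\le K$ to at most $\Lambda$. The summation in Appendix C.4 now applies unchanged. $\blacksquare$

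## Appendix E. Supporting Lemmas

**Lemma 8 (Ville, 1939).** *If $(M_k)_{k\ge1}$ is a nonnegative supermartingale and $c>0$, then $\Pr[\sup_kM_k\ge c]\le\mathbb E[M_1]/c$.*

**Lemma 9 (Azuma–Hoeffding; see Cesa-Bianchi and Lugosi, 2006, Lemma A.7).** *Let $\zeta_1,\dots,\zeta_n$ be martingale differences, each lying in a predictable interval of length $c$. Then $\Pr[\sum_i\zeta_i>t]\le\exp\big(-2t^2/(nc^2)\big)$ for all $t>0$.*
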